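\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Implicit-explicit algorithms of every order with optimal complexity for composite gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the gradient flow of a composite energy $H+F$ can be computed from $N$ gradients of $F$ and $N$ preconditioned proximal steps of $H$. Here $H$ is convex and possibly nonsmooth, while $F$ is $L$-smooth and possibly nonconvex. If the trajectory has $r+1$ bounded derivatives on $[0,T]$, with $r\ge1$, then the smallest worst-case error is of order $\min\{1,1/N+LT/N^2\}^{r}$ for deterministic algorithms. For randomized algorithms the exponent is $r+1/2$. The constants depend only on $r$ and on the product of $T$ with the weak convexity modulus of $F$. Both rates are attained by one implicit-explicit algorithm, which solves decoupled convex subproblems by a prescribed number of extrapolated iterations, without error control. The matching lower bounds hold for all adaptive algorithms. For convex flows whose derivatives decay exponentially, the same rates are optimal for computing the minimizer that the flow selects.
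\end{abstract}

\paragraph{MSCodes.} 65K10, 65L04, 65L20, 65Y20, 90C26, 90C60

\section{Introduction}\label{sec:intro}
Let $X$ be a finite-dimensional Hilbert space. We study the energy
\begin{equation}\label{eq:energy}
E(x)=H(x)+F(x),\qquad x\in X,
\end{equation}
and its gradient flow
\begin{equation}\label{eq:flow}
-u'(t)\in\partial H(u(t))+\nabla F(u(t)),\qquad u(0)=x^0 .
\end{equation}
The function $H$ is proper, closed and convex, $\nabla F$ is $L$-Lipschitz, and $F+\frac{\ell}{2}\|\cdot\|^2$ is convex, where $L>0$ and $0\le\ell\le L$. We keep $L$ and $\ell$ apart because a least squares term or a graph Laplacian that is treated explicitly increases $L$ but not $\ell$.

Our starting point is the algorithm of Wu and Sun \cite{WS}, which is based on the third-order implicit-explicit (IMEX) formula of \cite{ARW}. With a step size $\tau$, a preconditioning weight $M$ and an extrapolated point $y^n$, it reads
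\begin{equation}\label{eq:ws}
\begin{aligned}
0\in{}&\frac1\tau\Big(\frac{11}{6}x^{n+1}-3x^n+\frac32x^{n-1}-\frac13x^{n-2}\Big)+M(x^{n+1}-y^n)\\
&+\partial H(x^{n+1})+3\nabla F(x^n)-3\nabla F(x^{n-1})+\nabla F(x^{n-2}).
\end{aligned}
\end{equation}
It combines high order, extrapolation, and a fixed number of cheap iterations in place of an exact implicit solve. Under the Kurdyka-\L ojasiewicz property and a restriction $\tau\lesssim1/L$, its iterates converge to a critical point \cite{WS}. First-order schemes have the same property, so this result leaves open what the high order gains. The purpose of high order is to follow \eqref{eq:flow} accurately. We therefore ask for the best accuracy that any algorithm can reach with $N$ operations of the kind used in \eqref{eq:ws}.

As in the theory of B-convergence \cite{FSU,HW}, we assume that the trajectory has $r+1$ bounded derivatives, and we assume nothing further about the energy. Gauss and Radau methods reach order $r$ in this setting, but they require the solution of coupled nonlinear stage equations. Among the classical methods that use one proximal step at a time, A-stable linear multistep methods have order at most two \cite{Dahl}, and diagonally implicit Runge-Kutta methods have stage order at most two. Without regularity, the implicit Euler method has order one \cite{NSV}. Explicit stabilized methods such as \cite{Abd} take a step $\tau$ with $O(1+\sqrt{L\tau})$ gradients, but their design rests on linear stability. The guarantees in \cite{EVVZ}, for instance, cover quadratic energies and small perturbations of them. Momentum methods are interpreted as integrators of \eqref{eq:flow} in \cite{SRBA,KS}.

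For nonstiff equations whose right-hand side has $r$ bounded derivatives, the optimal errors are known. They are $N^{-r}$ for deterministic algorithms \cite{Kac} and $N^{-r-1/2}$ for randomized ones \cite{HM,Daun}. The constants there depend on the derivatives of the right-hand side, so these results neither allow a nonsmooth $H$ nor describe the role of $L$. A randomized implicit Euler method of order $1/2$ for stiff equations with irregular time dependence is analyzed in \cite{EKKL}.

Our contributions are the following. Put
\begin{equation}\label{eq:epsN}
\varepsilon_N=\min\Big\{1,\ \frac1N+\frac{LT}{N^2}\Big\}.
\end{equation}
Suppose that $T^k\|u^{(k)}\|\le R$ on $[0,T]$ for $1\le k\le r+1$. For every integer $r\ge1$, Theorem \ref{thm:main} shows that the smallest worst-case errors of deterministic and randomized algorithms satisfy
\begin{equation}\label{eq:main}
\mathsf e_N^{\rm det}\asymp R\,\varepsilon_N^{\,r},\qquad
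\mathsf e_N^{\rm ran}\asymp R\,\varepsilon_N^{\,r+1/2},
\end{equation}
with constants depending only on $r$ and $\ell T$. Equivalently, a small relative error $\epsilon$ costs
\[
\Theta\big(\epsilon^{-1/r}+\sqrt{LT}\,\epsilon^{-1/(2r)}\big)
\quad\text{and}\quad
\Theta\big(\epsilon^{-2/(2r+1)}+\sqrt{LT}\,\epsilon^{-1/(2r+1)}\big)
\]
operations, respectively. The upper bounds come from an algorithm that transports a polynomial along overlapping time windows. It has no step size restriction, and its subproblems at each step are independent of one another. The lower bounds come from a hierarchy of convex energies in which the motion on one time scale conceals the motion on the next. They allow function values and exact proximal steps with arbitrary preconditioners. To our knowledge, matching bounds of arbitrary order with the sharp dependence on $L$ have not been obtained before.

Several ingredients are classical. Carrying a polynomial from step to step goes back to Nordsieck \cite{Nord}, and our energy argument is modeled on discontinuous Galerkin time stepping \cite{Tho}. The inner iteration is the accelerated dual averaging method of Nesterov and Tseng \cite{Nes,Tse}. Updating with an approximate subgradient, so that a fixed relative error is harmless, is an idea of Solodov and Svaiter \cite{SS}. Randomized quadrature rules with polynomial exactness appear in \cite{Hab,GM}. Resisting oracles, smoothed maxima of affine functions and random hidden directions are standard tools for lower bounds in optimization \cite{NY,GN,WoS}.

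Section \ref{sec:upper} presents the algorithm and proves the upper bounds. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} concludes.

\section{Convergence analysis of the proposed algorithm}\label{sec:upper}
\subsection{Preliminary}
Fix an integer $r\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line. A solution of \eqref{eq:flow} is a $C^1$ curve satisfying the inclusion at every time. It is unique, because $\partial H+\nabla F+\ell I$ is monotone.

\begin{definition}[Problems]\label{def:problems}
Let $T,R>0$. An instance is a triple $(H,F,x^0)$ as in Section \ref{sec:intro}, subject to one of the following conditions.
\begin{itemize}
\item[(A)] The flow has a solution $u\in C^{r+1}([0,T];X)$ with $T^k\|u^{(k)}(t)\|\le R$ for $1\le k\le r+1$. The target is $u(T)$.
\item[(B)] We have $\ell=0$, and the flow has a solution $u\in C^{r+1}([0,\infty);X)$ with $T^k\|u^{(k)}(t)\|\le R\exp(-t/T)$ for $1\le k\le r+1$. The target is the minimizer $u(\infty)=\lim_{t\to\infty}u(t)$.
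\end{itemize}
\end{definition}

\begin{definition}[Oracle and minimal errors]\label{def:oracle}
A call consists of a point $x\in X$ and a symmetric positive definite operator $M$. With $\|z\|_M^2=\langle Mz,z\rangle$, it returns
\[
F(x),\qquad \nabla F(x),\qquad x^+=\argmin_z\Big\{H(z)+\frac12\|z-x\|_M^2\Big\},\qquad H(x^+).
\]
An algorithm knows $X,x^0,r,L,\ell,T,R$. It makes at most $N$ calls and returns a point of $X$. Its calls and its output are arbitrary measurable functions of the earlier answers and, if it is randomized, of an independent seed. Its error is the supremum over all instances of the root mean square distance from the output to the target. We write $\mathsf e_N^{\rm det}$ and $\mathsf e_N^{\rm ran}$ for the supremum over $X$ of the infimum of this error over deterministic and randomized algorithms, respectively.
\end{definition}

A step of \eqref{eq:ws} costs at most two calls. Replacing $E$ by $TR^{-2}E(R\,\cdot)$ and $u$ by $u(T\,\cdot)/R$ changes $(L,\ell,T,R)$ into $(LT,\ell T,1,1)$. It divides errors by $R$ and preserves the number of calls. We may therefore normalize $T$ and $R$ in the proofs.

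We first describe the inner iteration. Its length is fixed in advance.

\begin{proposition}\label{prop:inner}
Let $\Psi=H+G$, where $G$ is convex and $\nabla G$ is $2L$-Lipschitz. Let $y\in X$, $\tau>0$ and $m=\lceil4\sqrt{L\tau}\,\rceil$. Put $A_k=2\tau k^2/m^2$, $\alpha_k=A_k-A_{k-1}$ and $x_0=z_0=y$. For $k=1,\dots,m$, compute
\begin{equation}\label{eq:inner}
\begin{aligned}
y_k&=(A_{k-1}x_{k-1}+\alpha_kz_{k-1})/A_k,\\
z_k&=\argmin_z\Big\{A_kH(z)+\Big(\frac12+\frac{A_k}{4\tau}\Big)\|z-y\|^2+\sum_{j=1}^k\alpha_j\langle\nabla G(y_j),z\rangle\Big\},\\
x_k&=(A_{k-1}x_{k-1}+\alpha_kz_k)/A_k .
\end{aligned}
\end{equation}
Then $a=x_m-y$ and $\nu=y-z_m$ satisfy $\|\nu\|\le2\|a\|$ and
\begin{equation}\label{eq:cert}
\tau\big(\Psi(y+a)-\Psi(z)\big)\le\langle\nu,y-z\rangle-\frac12\|\nu\|^2-\frac14\|a\|^2\qquad\text{for all }z\in X.
\end{equation}
\end{proposition}
\begin{proof}
Let $G_j\le G$ be the affine function tangent to $G$ at $y_j$. Put $\tilde H=H+\frac1{4\tau}\|\cdot-y\|^2$ and
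\[
\psi_k=\frac12\|\cdot-y\|^2+A_k\tilde H+\sum_{j=1}^k\alpha_jG_j,
\]
where terms with the factor $A_0=0$ are omitted. The function $\psi_k$ is $1$-strongly convex with minimizer $z_k$. We claim that $A_k(G+\tilde H)(x_k)\le\psi_k(z_k)$. This is clear for $k=0$. If it holds for $k-1$, then
\begin{align*}
\psi_k(z_k)&\ge\psi_{k-1}(z_{k-1})+\frac12\|z_k-z_{k-1}\|^2+\alpha_k(G_k+\tilde H)(z_k)\\
&\ge A_{k-1}(G_k+\tilde H)(x_{k-1})+\alpha_k(G_k+\tilde H)(z_k)+\frac12\|z_k-z_{k-1}\|^2\\
&\ge A_k\Big[(G_k+\tilde H)(x_k)+\frac{A_k}{2\alpha_k^2}\|x_k-y_k\|^2\Big].
\end{align*}
Since $\alpha_k\le4\tau k/m^2$, we have $A_k/\alpha_k^2\ge m^2/(8\tau)\ge2L$. The bracket is therefore at least $(G+\tilde H)(x_k)$, which proves the claim.

As $A_m=2\tau$, we can write $\psi_m/2=\tau\Gamma+\frac12\|\cdot-y\|^2$ with the convex function $\Gamma=H+\sum_j\alpha_jG_j/A_m\le\Psi$. Optimality of $z_m$ gives $\nu\in\tau\partial\Gamma(z_m)$. Hence
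\[
\tau\Psi(x_m)+\frac14\|a\|^2\le\tau\Gamma(z_m)+\frac12\|\nu\|^2\le\tau\Psi(z)+\langle\nu,z_m-z\rangle+\frac12\|\nu\|^2 .
\]
Substituting $z_m=y-\nu$ gives \eqref{eq:cert}. The choice $z=y+a$ gives $\frac12\|\nu\|^2\le-\langle\nu,a\rangle$, so $\|\nu\|\le2\|a\|$.
\end{proof}

Next we need a quadrature rule that is positive, exact on polynomials and unbiased. Let $\mathbb S^2$ be the unit sphere of $\mathbb R^3$.

\begin{lemma}\label{lem:quad}
Let $s=(r+1)(2r+1)$. There are weights $b_1,\dots,b_s>0$ and continuous maps $\xi_1,\dots,\xi_s:\mathbb S^2\to[0,1]$ with the following properties.
\begin{itemize}
\item[\rm(i)] For every $\zeta\in\mathbb S^2$ and every polynomial $p$ of degree at most $2r$, we have $\sum_ib_i\,p(\xi_i(\zeta))=\int_0^1p$.
\item[\rm(ii)] If $\zeta$ is uniform on $\mathbb S^2$, then each $\xi_i(\zeta)$ is uniform on $[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
Combine the $(r+1)$-point Gauss-Legendre rule in the height with $2r+1$ equally spaced longitudes. This gives points $z_i\in\mathbb S^2$ and weights $b_i>0$ that reproduce the spherical mean of every polynomial of degree at most $2r$. Put $\xi_i(\zeta)=(1+\langle\zeta,z_i\rangle)/2$. By Archimedes' theorem, the inner product of a fixed unit vector with a uniform one is uniform on $[-1,1]$. Fixing $\zeta$ gives (i), and fixing $z_i$ gives (ii).
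\end{proof}

Let $\mathbb P_r$ be the space of $X$-valued polynomials of degree at most $r$. By equivalence of norms, there is $\kappa\ge1$, depending only on $r$, such that
\begin{equation}\label{eq:inverse}
\max\Big\{\max_J\|p\|,\ |I|\max_J\|p'\|\Big\}\le\kappa\Big(\frac1{|I|}\int_I\|p\|^2\Big)^{1/2}
\end{equation}
for $p\in\mathbb P_r$ and intervals $I\subset J$ with $|J|\le2|I|$. The constant is independent of $X$, since the scalar inequality can be applied to $\langle p,z\rangle$ for each unit vector $z$. We set $\gamma=1/(50\kappa)$.

To define the time windows, choose $0<t_0<t_*$ and a nondecreasing $1$-Lipschitz function $\bar h$ on $[t_0,t_*]$ with $\bar h(t_0)=t_0$. Until $t_n=t_*$, put
\begin{equation}\label{eq:windows}
h_n=\bar h(t_n),\quad I_n=[t_n-h_n,t_n],\quad t_{n+1}=\min\{t_*,t_n+\gamma h_n\},\quad\tau_n=t_{n+1}-t_n .
\end{equation}
Then $0\le h_{n+1}-h_n\le\tau_n\le\gamma h_n$, and the windows cover $[0,t_*]$. The union $J_n=I_n\cup I_{n+1}$ is an interval of length at most $2h_n$. We write
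\[
(\phi,\chi)_n=\frac1{h_n}\int_{I_n}\langle\phi,\chi\rangle\,dt,\qquad\|\phi\|_n^2=(\phi,\phi)_n .
\]
For $\xi,\eta\in[0,1]$, define
\[
\omega_n(\xi)=1-\xi\,\frac{h_{n+1}-h_n}{\tau_n}\in[0,1],\qquad
\theta_n(\xi,\eta)=t_n-\xi h_n+\eta\,\tau_n\omega_n(\xi)\in J_n .
\]
The maps $\theta_n(\cdot,0)$ and $\theta_n(\cdot,1)$ parametrize $I_n$ and $I_{n+1}$ affinely. Integration in $\eta$ thus gives, for $\phi\in C^1(J_n;X)$,
\begin{equation}\label{eq:transport}
\frac12\|\phi\|_{n+1}^2-\frac12\|\phi\|_n^2=\tau_n\int_0^1\!\!\int_0^1\langle\phi,\phi'\rangle\big(\theta_n(\xi,\eta)\big)\,\omega_n(\xi)\,d\eta\,d\xi .
\end{equation}
Given $\zeta,\zeta'\in\mathbb S^2$, we discretize this integral with the nodes and weights
\begin{equation}\label{eq:nodes}
\theta_{ij}=\theta_n\big(\xi_i(\zeta),\xi_j(\zeta')\big),\qquad\pi_{ij}=b_ib_j\,\omega_n(\xi_i(\zeta)).
\end{equation}
For arrays of vectors, put $\langle a,\tilde a\rangle_Q=\sum_{i,j}\pi_{ij}\langle a_{ij},\tilde a_{ij}\rangle$, with seminorm $\|\cdot\|_Q$. A function is identified with its values at the nodes. The weights are nonnegative and their sum is at most one.

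\begin{lemma}\label{lem:window}
For all $\zeta,\zeta'\in\mathbb S^2$ and $p\in\mathbb P_r$,
\[
\tau_n\langle p,p'\rangle_Q=\frac12\|p\|_{n+1}^2-\frac12\|p\|_n^2,\qquad
\tau_n\|p'\|_Q\le\frac1{50}\|p\|_{n+1},\qquad
\|p\|_Q\le\frac{51}{50}\|p\|_{n+1}.
\]
\end{lemma}
\begin{proof}
For $\phi=p$, the integrand in \eqref{eq:transport} has degree at most $2r$ in each variable. Lemma \ref{lem:quad} gives the identity. By \eqref{eq:inverse}, $\tau_n\max_{J_n}\|p'\|\le\gamma\kappa\|p\|_{n+1}$, which gives the first inequality. Since $\omega_n\le1$, exactness also yields $\|p\|_Q^2\le\iint\|p(\theta_n(\xi,\eta))\|^2\,d\eta\,d\xi$. As $|\theta_n(\xi,\eta)-\theta_n(\xi,1)|\le\tau_n$, we obtain $\|p\|_Q\le\|p\|_{n+1}+\tau_n\max_{J_n}\|p'\|$.
\end{proof}

We can now state the method. The polynomial $U^n$ approximates $u$ on $I_n$. As in \cite{WS}, the convex function that is minimized varies along the iteration.

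\begin{algorithm}[ht]
\caption{Moving-window IMEX algorithm of degree $r$}\label{alg}
\begin{algorithmic}[1]
\State Choose windows as in \eqref{eq:windows}. Set $U^0\equiv x^0$ and $n=0$.
\State Choose $\zeta,\zeta'\in\mathbb S^2$ and form \eqref{eq:nodes}. The deterministic version uses fixed vectors. The randomized version draws them uniformly, independently of each other and of the past.
\State At each node, put $y=U^n(\theta_{ij})$ and
\[
G(z)=F(z)+\frac\ell2\|z-y\|^2+\langle(U^n)'(\theta_{ij}),z\rangle .
\]
Run \eqref{eq:inner} with $\tau=\tau_n$, and denote the resulting vectors $a,\nu$ by $a_{ij},\nu_{ij}$.
\State Set $U^{n+1}=U^n+V$, where $V\in\mathbb P_r$ is defined by
\begin{equation}\label{eq:update}
(V,p)_{n+1}=\tau_n\langle p',a\rangle_Q-\langle p,\nu\rangle_Q\qquad\text{for all }p\in\mathbb P_r .
\end{equation}
\State If $t_{n+1}=t_*$, return $U^{n+1}(t_*)$. Otherwise increase $n$ by one and go to Step 2.
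\end{algorithmic}
\end{algorithm}

In the Legendre basis of $I_{n+1}$, equation \eqref{eq:update} is an explicit formula for $V$. Step $n$ uses at most $2s^2\lceil4\sqrt{L\tau_n}\,\rceil$ calls.

\subsection{Global convergence}
Let $u$ solve \eqref{eq:flow} on $[0,t_*]$, and put $e^n=U^n-u$. The error is controlled by the local approximation errors
\[
\delta_{-1}=\max_{I_0}\|u-x^0\|,\qquad
\delta_n=\min_{P\in\mathbb P_r}\max_{J_n}\big(\|u-P\|+h_n\|u'-P'\|\big)\quad(n\ge0).
\]
We also need the quadrature defect
\[
\Xi_n=\frac12\|e^n\|_{n+1}^2-\frac12\|e^n\|_n^2-\tau_n\langle e^n,(e^n)'\rangle_Q .
\]

\begin{proposition}\label{prop:step}
For every choice of $\zeta,\zeta'$,
\begin{align}
\|e^{n+1}\|_{n+1}^2&\le\exp(C\ell\tau_n)\big(\|e^n\|_n^2+C\delta_n^2\big)+2\Xi_n,\label{eq:step}\\
|\Xi_n|&\le C\delta_n\big(\|e^n\|_n+\delta_n\big).\label{eq:defect}
\end{align}
In the randomized version, the conditional expectation of $\Xi_n$ given $U^n$ is zero.
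\end{proposition}
\begin{proof}
Write $e=e^n$, $\tau=\tau_n$ and $\delta=\delta_n$. At a node, \eqref{eq:flow} shows that $e'-\ell e$ is a subgradient of $\Psi=H+G$ at $u$, all functions being evaluated at $\theta_{ij}$. Hence $\Psi(y+a_{ij})-\Psi(u)\ge\langle e'-\ell e,e+a_{ij}\rangle$. We insert this in \eqref{eq:cert} with $z=u(\theta_{ij})$ and sum with the weights $\pi_{ij}$. The result is
\begin{equation}\label{eq:mono}
\tau\langle e,e'\rangle_Q+\tau\langle e',a\rangle_Q-\langle e,\nu\rangle_Q
\le-\frac12\|\nu\|_Q^2-\frac14\|a\|_Q^2+\ell\tau\langle e,e+a\rangle_Q .
\end{equation}
Take $p=V$ in \eqref{eq:update}. Lemma \ref{lem:window} and $\|\nu\|_Q\le2\|a\|_Q$ give $\|V\|_{n+1}\le\|\nu\|_Q+\frac3{50}\|a\|_Q$. Since $\frac6{50}+\frac9{5000}<\frac18$, it follows that
\begin{equation}\label{eq:V}
\|V\|_{n+1}\le3\|a\|_Q,\qquad\frac12\|V\|_{n+1}^2\le\frac12\|\nu\|_Q^2+\frac18\|a\|_Q^2 .
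\end{equation}
Decompose $e=p+\rho$, with $p\in\mathbb P_r$ and $\|\rho\|+h_n\|\rho'\|\le\delta$ on $J_n$. Applying \eqref{eq:update} to $p$ and bounding the three terms that contain $\rho$, we find
\begin{equation}\label{eq:Ve}
(V,e)_{n+1}\le\tau\langle e',a\rangle_Q-\langle e,\nu\rangle_Q+6\delta\|a\|_Q .
\end{equation}
Now $e^{n+1}=e+V$, so \eqref{eq:mono}--\eqref{eq:Ve} yield
\begin{align*}
\frac12\|e^{n+1}\|_{n+1}^2-\frac12\|e\|_n^2
&=\Xi_n+\tau\langle e,e'\rangle_Q+(V,e)_{n+1}+\frac12\|V\|_{n+1}^2\\
&\le\Xi_n-\frac18\|a\|_Q^2+\big(6\delta+\ell\tau\|e\|_Q\big)\|a\|_Q+\ell\tau\|e\|_Q^2\\
&\le\Xi_n+144\,\delta^2+(\ell\tau+4\ell^2\tau^2)\|e\|_Q^2 .
\end{align*}
By \eqref{eq:inverse}, both $\|p\|$ and $h_n\|p'\|$ are at most $\kappa(\|e\|_n+\delta)$ on $J_n$. In particular $\|e\|_Q\le C(\|e\|_n+\delta)$, which proves \eqref{eq:step}.

By \eqref{eq:transport}, $\Xi_n/\tau$ is the quadrature error for the function $\langle e,e'\rangle$. The error for $\langle p,p'\rangle$ vanishes by Lemma \ref{lem:window}. On $J_n$ we have
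\[
|\langle e,e'\rangle-\langle p,p'\rangle|\le Ch_n^{-1}\delta(\|e\|_n+\delta),
\]
and \eqref{eq:defect} follows. In the randomized version, each pair $(\xi_i(\zeta),\xi_j(\zeta'))$ is uniform on $[0,1]^2$ and independent of $U^n$. The quadrature is therefore conditionally unbiased.
\end{proof}

The local errors thus add up linearly in the deterministic version and in squares in the randomized version.

\begin{theorem}\label{thm:global}
Both versions of Algorithm \ref{alg} satisfy
\[
\max_{I_n}\|U^n-u\|\le C\exp(C\ell t_n)\sum_{k=-1}^{n-1}\delta_k .
\]
The randomized version also satisfies
\[
\mathbb E\max_{I_n}\|U^n-u\|^2\le C\exp(C\ell t_n)\sum_{k=-1}^{n-1}\delta_k^2 .
\]
\end{theorem}
\begin{proof}
The case $n=0$ is immediate, and $\|e^0\|_0\le\delta_{-1}$. Inequalities \eqref{eq:step} and \eqref{eq:defect} give
\[
\|e^{n+1}\|_{n+1}\le\exp(C\ell\tau_n)\big(\|e^n\|_n+C\delta_n\big).
\]
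In particular, the errors are bounded random variables. Taking expectations in \eqref{eq:step} gives
\[
\mathbb E\|e^{n+1}\|_{n+1}^2\le\exp(C\ell\tau_n)\big(\mathbb E\|e^n\|_n^2+C\delta_n^2\big).
\]
Iteration proves both estimates for $\|e^n\|_n$. For $n\ge1$ we have $I_n\subset J_{n-1}$, so \eqref{eq:inverse} gives $\max_{I_n}\|e^n\|\le C(\|e^n\|_n+\delta_{n-1})$.
\end{proof}

\subsection{Convergence rate}
It remains to choose the windows and count the calls.

\begin{theorem}\label{thm:upper}
For problems {\rm(A)} and {\rm(B)} and all $N\ge1$,
\[
\mathsf e_N^{\rm det}\le C\exp(C\ell T)\,R\,\varepsilon_N^{\,r},\qquad
\mathsf e_N^{\rm ran}\le C\exp(C\ell T)\,R\,\varepsilon_N^{\,r+1/2}.
\]
\end{theorem}
\begin{proof}
Normalize $T=R=1$. Let $0<h\le1/2$ and $t_0=h^{r+1}$. Then $\delta_{-1}\le h^{r+1}$, and Taylor's theorem gives $\delta_n\le Ch_n^{r+1}\max_{J_n}\|u^{(r+1)}\|$. We show that suitable windows give
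\begin{equation}\label{eq:sums}
\sum_n\delta_n\le Ch^r,\qquad\sum_n\delta_n^2\le Ch^{2r+1},\qquad
\#\{\text{calls}\}\le C\big(h^{-1}+\sqrt{L/h}\,\big).
\end{equation}

For (A), take $t_*=1$ and $\bar h(t)=\min\{t,h\}$. The times $t_n$ grow geometrically until they pass $h$, and then advance by $\gamma h$. There are at most $C(\log(1/h)+1/h)\le C/h$ steps. Each has $\delta_n\le Ch^{r+1}$ and costs at most $C(1+\sqrt{Lh})$ calls. This gives \eqref{eq:sums}.

For (B), take
\[
t_*=(2r+2)\log(1/h),\qquad\bar h(t)=\min\big\{t,\ h\exp\big(t/(2r+2)\big)\big\}.
\]
On $[t_0,t_*]$ this function is nondecreasing, $1$-Lipschitz and at most one. For an integer $0\le j\le t_*$, put $g_j=h\exp(j/(2r+2))$. At most $C/g_j$ steps have $t_n\in[j,j+1)$. Each of them has $\delta_n\le Cg_j^{r+1}\exp(-j)$ and costs at most $C(1+\sqrt{Lg_j})$ calls. Summing the resulting geometric series gives \eqref{eq:sums}. Moreover, $\|u(t_*)-u(\infty)\|\le\exp(-t_*)=h^{2r+2}$.

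Now set $h=C_*(1/N+L/N^2)$, where $C_*=C_*(r)$ is so large that the last bound in \eqref{eq:sums} is at most $N$. If $h\le1/2$, Theorem \ref{thm:global} proves the assertion. Otherwise $\varepsilon_N\ge c$, and it suffices to return $x^0$, whose error is at most one.
\end{proof}

\section{Optimality of the proposed algorithm}\label{sec:lower}
We construct convex instances that belong to both problems of Definition \ref{def:problems}, with $T=1$ and $R=3$. The auxiliary notation of this section is independent of that of Section \ref{sec:upper}.

One coordinate serves as a clock, and time is divided into cells. In each cell the trajectory makes a small move in a hidden direction. A call gives information about one cell only. Within that cell, the direction is concealed by affine functions, called walls, which must be discovered one at a time. The walls vanish at the position that the trajectory reached on the preceding level of cells, and that position is itself hidden. From one level to the next, the number of walls per cell doubles and the cell length is multiplied by four.

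\subsection{A family of convex energies}
Let $n$ be a power of two, and let $q\ge0$ be an integer with $2^{q+1}\le n$. For each level $k=0,\dots,q$, put
\begin{equation}\label{eq:levels}
m_k=2^k,\qquad K_k=n/m_k,\qquad T_k=2^{k-q-1},\qquad\tau_k=T_k/K_k=4^k\tau_0 .
\end{equation}
Divide $[T_k,2T_k]$ into $K_k$ consecutive closed cells $W_{k,1},\dots,W_{k,K_k}$ of length $\tau_k$. Together with $[0,T_0]$ and $[1,\infty]$, the cells tile $[0,\infty]$. Put $S_{k,j}=\{(j-1)m_k+1,\dots,jm_k\}$.

Let $D>n$, and let $X$ be the orthogonal sum of $\mathbb R$ and of blocks $Y_{k,i}=\mathbb R^D$, where $0\le k\le q$ and $1\le i\le n$. We write its points as $(\sigma,y)$. Each block contains a hidden unit vector $v_{k,i}$, and $\mathbf e_{k,i}^1,\dots,\mathbf e_{k,i}^n$ denote its first $n$ basis vectors. A cell $W=W_{k,j}$ receives a unit direction $w_W$ according to one of two rules.
\begin{itemize}
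\item[(D)] Each $v_{k,i}$ is orthogonal to $\mathbf e_{k,i}^1,\dots,\mathbf e_{k,i}^n$. On each level, exactly half of the cells are \emph{active} and have $w_W=n^{-1/2}\sum_{i=1}^nv_{k,i}$. The others are \emph{decoys} and have $w_W=n^{-1/2}\sum_{i=1}^n\mathbf e_{k,i}^j$. We put $\beta_k=K_k$.
\item[(R)] Every cell has $w_W=m_k^{-1/2}\sum_{i\in S_{k,j}}v_{k,i}$. We put $\beta_k=1$.
\end{itemize}
Under either rule, $w_W$ is spread evenly over $\beta_km_k$ blocks of level $k$, and each block is used by $\beta_k$ cells.

Fix smooth functions $\psi,b:\mathbb R\to[0,1]$. We require $\psi=0$ on $(-\infty,\frac13]$ and $\psi=1$ on $[\frac23,\infty)$. We also require $b=0$ on $[\frac13,\frac23]$ and $b=1$ outside $(0,1)$. With a small constant $c_0=c_0(r)>0$ and $C_1=4\|\psi'\|_\infty+16$, put
\[
a_k=c_0\tau_k^{r+1},\qquad\varrho_k=a_k\sqrt{\beta_k/m_k},\qquad B_k=C_1\beta_ka_k^2/\tau_k .
\]
Let $\lambda$ satisfy
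\begin{equation}\label{eq:lambda}
0\le\lambda\le c_1\tau_0,\qquad c_1=\big(72\cdot16^{r+1}C_1\big)^{-1}.
\end{equation}
For a cell $W$ of level $k$ with left endpoint $t_W$, define
\[
\phi_W(t)=\frac{a_k}{\tau_k}\psi'\Big(\frac{t-t_W}{\tau_k}\Big),\qquad b_W(t)=b\Big(\frac{t-t_W}{\tau_k}\Big).
\]
We prescribe the trajectory
\begin{equation}\label{eq:traj}
u(t)=(e^{-t},Y(t)),\qquad Y(t)=\sum_Ww_W\int_0^t\phi_W,\qquad x^0=(1,0),
\end{equation}
and put $\tilde Y=Y+\lambda Y'$. For $t\ge2T_k$, the level $k$ components of $Y$ are constant, and
\begin{equation}\label{eq:alpha}
\langle v_{k,i},\tilde Y(t)\rangle=\alpha_k,\qquad\text{where }\alpha_k=\varrho_k/2\text{ under (D) and }\alpha_k=\varrho_k\text{ under (R)}.
\end{equation}

The energy will be finite on the compact convex set
\[
\mathcal K=\{(\sigma,y):0\le\sigma\le1-\lambda,\ \|y_{k,i}\|\le2\varrho_k\text{ for all }k,i\}.
\]
On $\mathcal K$ we read time from the clock through $t=\log((1-\lambda)/\sigma)\in[0,\infty]$. All functions of $t$ below are constant for $t\ge1$, so $\sigma=0$ causes no singularity. Define
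\[
f^0(\sigma,y)=\frac{\sigma^2}{2(1-\lambda)}-\Omega(t),\qquad
\Omega(t)=\sum_W\int_0^t\phi_W(\phi_W+\lambda\phi_W').
\]
Neither $\mathcal K$ nor $f^0$ depends on the hidden vectors or on the choice of active cells. For $W=W_{k,j}$, put
\[
P_W=\phi_W(t)\,d_W+\frac{d_W^2}{\beta_k\tau_k},\qquad d_W=\langle w_W,\tilde Y(t)-y\rangle .
\]
If $k\ge1$, the cell also has the $m_k$ \emph{wall vectors} $v_l^W=v_{k-1,(j-1)m_k+l}$ and the \emph{walls}
\[
A_{W,l}=B_k\Big(3-\frac l{m_k}\Big)\Big(1-\frac{\langle v_l^W,y\rangle}{\alpha_{k-1}}\Big),\qquad l=1,\dots,m_k .
\]
Cells of level $0$ have no walls. The \emph{pieces} of $W$ are the functions
\begin{equation}\label{eq:pieces}
f^0+P_W-15B_kb_W(t),\qquad f^0+A_{W,l}-15B_kb_W(t).
\end{equation}
On $\mathcal K$, let $f$ be the maximum of $f^0$ and of the pieces of all cells. Outside $\mathcal K$, set $f=f^0=+\infty$.

On $\mathcal K$ we have $|\langle w_W,y\rangle|\le2\varrho_k\sqrt{\beta_km_k}=2\beta_ka_k$. In each block of level $k$, both $Y(t)$ and $\lambda Y'(t)$ have norm at most $\varrho_k$. Hence $u+\lambda u'$ stays in $\mathcal K$, and on $\mathcal K$
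\begin{equation}\label{eq:sizes}
|d_W|\le4\beta_ka_k,\qquad P_W\le B_k,\qquad A_{W,l}\le15B_k .
\end{equation}
In particular, the pieces of $W$ are at most $f^0$ whenever $t$ is not in the interior of $W$.

\begin{lemma}\label{lem:instance}
If $c_0$ is small enough, then $f^0$ and all pieces are convex on $\mathcal K$, so $f$ is proper, closed and convex. Moreover, for $t\ge0$,
\begin{equation}\label{eq:incl}
-u'(t)\in\partial f\big(u(t)+\lambda u'(t)\big),\qquad\|u^{(j)}(t)\|\le3e^{-t}\quad(1\le j\le r+1).
\end{equation}
\end{lemma}
\begin{proof}
Let dots denote derivatives along a line in $\mathcal K$. Where $t\le1$, we have $|\dot t|\le C|\dot\sigma|$ and $|\ddot t|\le C\dot\sigma^2$. Fix a cell and omit its indices. Since $\lambda\le\tau\le1$,
\[
|\phi|\le Ca\tau^{-1},\quad|\dot\phi|\le Ca\tau^{-2}|\dot\sigma|,\quad|\ddot\phi|\le Ca\tau^{-3}\dot\sigma^2,\quad|\ddot d|\le Ca\tau^{-2}\dot\sigma^2 .
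\]
Completing the square in $\dot d$ and using \eqref{eq:sizes}, we obtain
\[
\ddot P=\ddot\phi d+2\dot\phi\dot d+\phi\ddot d+\frac{2(\dot d^2+d\ddot d)}{\beta\tau}
\ge\ddot\phi d+\phi\ddot d+\frac{2d\ddot d}{\beta\tau}-\frac{\beta\tau}2\dot\phi^2
\ge-C\frac{\beta a^2}{\tau^3}\dot\sigma^2 .
\]
Because $\beta\tau\le1$ and $r\ge1$, we have $\beta a^2\tau^{-3}\le c_0^2$ on every level. The same bound shows that $|\ddot\Omega|$ and $B_k|\ddot b_W|$ are at most $Cc_0^2\dot\sigma^2$. The walls are affine. Hence $f^0$ and every piece have second derivative at least $(1-Cc_0^2)\dot\sigma^2$, which is nonnegative for small $c_0$.

At the point $u(t)+\lambda u'(t)=((1-\lambda)e^{-t},\tilde Y(t))$, the clock shows time $t$. If $t\in W$, then $P_W$ and all walls of $W$ vanish there, by \eqref{eq:alpha} and $2T_{k-1}=T_k$. Thus $f=f^0$ along this curve.

Suppose that $t$ lies in the middle third of $W$. Then $b_W=b_W'=0$, so the first piece in \eqref{eq:pieces} attains the maximum. Its $y$-gradient is $-\phi_Ww_W=-Y'$. Also $\partial_tP_W=\phi_W(\phi_W+\lambda\phi_W')=\Omega'$, so its $\sigma$-derivative is $e^{-t}$. At all other times $Y'=0$ and $\Omega'=0$, and $f^0$ has gradient $(e^{-t},0)$. In both cases, a convex minorant of $f$ touches $f$ with gradient $-u'(t)$. This proves the inclusion.

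Finally, $\|Y^{(j)}\|\le c_0\|\psi^{(j)}\|_\infty\le1$ for $1\le j\le r+1$, and these derivatives vanish for $t\ge1$. Since $\sqrt{1+e^2}<3$, the bounds on $u$ follow.
\end{proof}

We turn $f$ into an instance by setting
\begin{equation}\label{eq:instance}
\begin{aligned}
&H=f,\quad F=0&&\text{if }\lambda=0,\\
&H=0,\quad F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}&&\text{if }\lambda>0.
\end{aligned}
\end{equation}
In the second case $F$ is the Moreau envelope of $f$. It is convex, its gradient is $1/\lambda$-Lipschitz, and $\nabla F(x)=g$ if and only if $g\in\partial f(x-\lambda g)$. By \eqref{eq:incl}, the curve \eqref{eq:traj} solves \eqref{eq:flow} in both cases. The answer to a call is determined by the call and the pair $(p,f(p))$, where
\begin{equation}\label{eq:answer}
p=\argmin_z\Big\{f(z)+\frac12\|z-x\|_M^2\Big\}.
\end{equation}
Here $M$ is chosen by the algorithm if $\lambda=0$, and $M=I/\lambda$ if $\lambda>0$.

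\subsection{The information in one call}
Let $p^0$ be the minimizer in \eqref{eq:answer} with $f^0$ in place of $f$. We \emph{assign} the call to the first interval $W$ of the tiling that contains the clock time of $p^0$. This assignment does not depend on hidden data. Let $\mathcal K_W$ be the set of points of $\mathcal K$ whose clock time lies in $W$. We say that $x$ \emph{misses} $v_{k,i}$ if
\[
|\langle v_{k,i},x_{k,i}\rangle|\le\epsilon_0\|x_{k,i}\|,\qquad\epsilon_0=\frac1{48n},
\]
where $x_{k,i}$ is the component of $x$ in $Y_{k,i}$.

\begin{lemma}\label{lem:call}
Let a call at $x$ be assigned to $W$.
\begin{itemize}
\item[\rm(i)] We have $p\in\mathcal K_W$. Hence the answer is determined by $f^0$ and the pieces of $W$, and by $f^0$ alone if $W$ is not a cell.
\item[\rm(ii)] Let $\lambda>0$ and let $W$ have level $k\ge1$. Suppose that $x$ misses $v_l^W$ for all $l$ in a nonempty set $J$, and let $i=\min J$. Then the answer is unchanged if the minimization over $\mathcal K_W$ omits the pieces containing $P_W$ and $A_{W,l}$ for $l\in J\setminus\{i\}$.
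\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\Phi$ and $\Phi^0$ be the strongly convex objectives that define $p$ and $p^0$. If $p\notin\mathcal K_W$, the segment from $p^0$ to $p$ contains a point $z\ne p$ whose clock time is an endpoint of $W$. There $f(z)=f^0(z)$. Convexity of $\Phi^0$ and minimality of $p^0$ give
\[
\Phi(z)=\Phi^0(z)\le\Phi^0(p)\le\Phi(p),
\]
which contradicts the uniqueness of $p$. On $\mathcal K_W$, the pieces of the other cells are at most $f^0$.

(ii) Let $\hat f\le f$ be the maximum of $f^0$ and the retained pieces of $W$. Let $\hat p$ minimize $\hat f+\frac1{2\lambda}\|\cdot-x\|^2$ over $\mathcal K_W$. By (i), it suffices to prove $\hat f(\hat p)=f(\hat p)$.

Write $m=m_k$, $B=B_k$ and $\alpha=\alpha_{k-1}$. Since $a_{k-1}=4^{-r-1}a_k$ and $\beta_{k-1}\ge\beta_k$, we have $\alpha^2\ge\frac12\,16^{-r-1}\beta_ka_k^2/m$. As $m^2/\tau_k=1/\tau_0$, condition \eqref{eq:lambda} gives
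\begin{equation}\label{eq:margin}
36\,\lambda mB\le\alpha^2 .
\end{equation}
For $l\in J$, let $x_l$ and $\hat p_l$ be the components in the block of $v_l^W$. Let $\Pi$ be the projection of that block onto its ball of radius $2\varrho_{k-1}\le4\alpha$. If $l\ne i$, no retained piece depends on the block, so $\hat p_l=\Pi x_l$. As a function of block $i$, the maximum of the retained pieces and $f^0$ is convex and $3B/\alpha$-Lipschitz. Hence $\hat p_i=\Pi(x_i-\lambda g)$ with $\|g\|\le3B/\alpha$. The map $\Pi$ is nonexpansive, and $\Pi x_l$ is a multiple of $x_l$. By \eqref{eq:margin}, for every $l\in J$,
\[
|\langle v_l^W,\hat p_l\rangle|\le4\epsilon_0\alpha+\frac{3\lambda B}\alpha\le\frac\alpha{6m},
\qquad\text{so}\qquad
\Big|A_{W,l}(\hat p)-B\Big(3-\frac lm\Big)\Big|\le\frac B{2m}.
\]
Consequently $A_{W,l}(\hat p)\le A_{W,i}(\hat p)$ for $l\in J$. Also $P_W(\hat p)\le B\le A_{W,i}(\hat p)$ by \eqref{eq:sizes}. Each omitted piece is therefore dominated at $\hat p$ by a retained one.
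\end{proof}

\subsection{Optimal complexity}
We can now prove the main result.

\begin{theorem}\label{thm:main}
For every integer $r\ge1$ there are $c,C>0$, depending only on $r$, with the following property. For problems {\rm(A)} and {\rm(B)}, all $L,T,R>0$, all admissible $\ell$ and all $N\ge1$,
\begin{align*}
c\,R\,\varepsilon_N^{\,r}&\le\mathsf e_N^{\rm det}\le C\exp(C\ell T)\,R\,\varepsilon_N^{\,r},\\
c\,R\,\varepsilon_N^{\,r+1/2}&\le\mathsf e_N^{\rm ran}\le C\exp(C\ell T)\,R\,\varepsilon_N^{\,r+1/2},
\end{align*}
where $\varepsilon_N=\min\{1,1/N+LT/N^2\}$. The lower bounds already hold for convex energies.
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{thm:upper}. For the lower bounds, normalize $T=1$ and $R=3$.

\emph{Step 1: parameters.} Let $n$ be the power of two with $2N\le n<4N$. If $c_1L<2n$, take $q=0$ and $\lambda=0$. Then $\tau_q=1/(2n)$ and $\varepsilon_N\le C/N$. If $c_1L\ge2n$, take $\lambda=1/L$, and let $q\ge0$ be the largest integer with
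\[
2^{q+1}\le\min\{n,\ c_1L/n\}.
\]
Then $\tau_0=2^{-q-1}/n\ge1/(c_1L)$, so \eqref{eq:lambda} holds. Moreover, $\tau_q=2^{q-1}/n\ge\frac18\min\{1,c_1L/n^2\}$ and $L/N^2\ge1/N$. In both cases,
\begin{equation}\label{eq:top}
\tau_q\ge c\,\varepsilon_N,\qquad K_q\tau_q=\frac12 .
\end{equation}
Walls occur only in the second case, where $\lambda>0$. Take $D=2(N+1)(q+1)n\epsilon_0^{-2}$. By Lemma \ref{lem:instance}, the instances \eqref{eq:instance} are admissible for both problems. In each problem the $y$-component of the target is $Y(1)$. Calls that are not assigned to a cell will be answered from $f^0$.

\emph{Step 2: deterministic algorithms.} We use rule (D) and fix the hidden data while the algorithm runs. Suppose that a call is assigned to a cell $W$ of level $k$.

If some wall vectors of $W$ have not been chosen, we choose the first of them. We take it orthogonal to the first $n$ basis vectors of its block and to all points queried so far, including the present one. We then answer using only $f^0$ and the walls of $W$ whose vectors have been chosen.

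Otherwise we say that $W$ is \emph{opened}. We declare it a decoy and answer using all its pieces. These are now known. Indeed, a decoy direction is orthogonal to the direction of every other cell, whatever choices are made later, so $\langle w_W,\tilde Y(t)\rangle$ is determined.

An opened cell of level $k$ has received at least $m_k$ calls. At most $N/m_k\le K_k/2$ cells of that level are therefore opened. When the algorithm stops, we declare $K_k/2$ unopened cells on each level active, and the rest decoys. We choose each remaining $v_{k,i}$ orthogonal to the first $n$ basis vectors of its block, to all queried points and to the output. This is possible because $D>n+N+1$.

We have built an instance of type (D). A wall vector that had not been chosen before a call is orthogonal to the point of that call. Lemma \ref{lem:call} thus shows that all our answers are correct for this instance. The vectors $v_{q,i}$ are not wall vectors, so the unit vector $w=n^{-1/2}\sum_iv_{q,i}$ is orthogonal to the output. By \eqref{eq:top}, the error is at least
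\[
\langle w,Y(1)\rangle=\frac12K_qa_q=\frac{c_0}4\tau_q^r\ge c\,\varepsilon_N^{\,r}.
\]

\emph{Step 3: randomized algorithms.} We use rule (R), with the $v_{k,i}$ independent and uniform on the unit spheres of their blocks. We run the algorithm against a simulated oracle that discloses these vectors gradually. Suppose that a call is assigned to $W=W_{k,j}$.

If $W$ has an undisclosed wall vector, the simulator discloses the first one. It answers using only $f^0$ and the walls of $W$ whose vectors are disclosed. Otherwise it \emph{opens} $W$: it discloses all $v_{k,i}$ with $i\in S_{k,j}$, and answers using all pieces of $W$.

The answers and the order of disclosure depend only on the seed and on disclosed vectors. Given this information at any moment, the undisclosed vectors are still independent and uniform. A uniform unit vector $v\in\mathbb R^D$ satisfies $\mathbb E\langle v,z\rangle^2=\|z\|^2/D$. By Markov's inequality, a given point fails to miss it with probability at most $1/(\epsilon_0^2D)$. A union bound and the choice of $D$ now give an event of probability at least $1/2$ on which each queried point, and also the output, misses all vectors that are undisclosed when that point is produced. On this event, Lemma \ref{lem:call} and induction over the calls show that the simulated run equals the true run.

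We claim that if $W_{k,j}$ is opened, then at least $m_k$ calls were assigned to cells $W_{k',j'}$ with $S_{k',j'}\subset S_{k,j}$. For $k=0$ this is the opening call. For $k\ge1$, the set $S_{k,j}$ is the union of the index sets of two cells of level $k-1$. Consider either of them. If it was opened, induction supplies $m_{k-1}$ calls. If not, each of its $m_{k-1}$ vectors was disclosed by a separate call assigned to $W_{k,j}$. The calls counted for the two cells are distinct, which proves the claim.

At most $N/m_q$ cells of level $q$ are therefore opened, and at least $n-N\ge n/2$ vectors $v_{q,i}$ remain undisclosed. In the block of such a vector $v$, the target equals $\varrho_qv$. If the corresponding component $z$ of the output misses $v$, then
\[
\|z-\varrho_qv\|^2\ge\|z\|^2-2\epsilon_0\varrho_q\|z\|+\varrho_q^2\ge(1-\epsilon_0^2)\varrho_q^2\ge\frac12\varrho_q^2 .
\]
With probability at least $1/2$, the squared error is thus at least
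\[
\frac n4\varrho_q^2=\frac14K_qa_q^2=\frac{c_0^2}8\tau_q^{2r+1}.
\]
By averaging, some fixed instance has mean square error at least $c_0^2\tau_q^{2r+1}/16$. Together with \eqref{eq:top}, this completes the proof.
\end{proof}

\begin{remark}
The case $r=1$ shows that the assumptions on $H$ and $F$ alone give no deterministic method a uniform order above one, whatever its formal order. This includes \eqref{eq:ws}. If the trajectory has four bounded derivatives, the case $r=3$ gives the optimal deterministic cost $\epsilon^{-1/3}+\sqrt{LT}\,\epsilon^{-1/6}$. Randomization lowers it to $\epsilon^{-2/7}+\sqrt{LT}\,\epsilon^{-1/7}$. By comparison, a scheme restricted to $\tau\lesssim1/L$ needs on the order of $LT$ steps to reach time $T$ at any accuracy.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined the deterministic and randomized complexity of composite gradient flows at every integer level of trajectory smoothness $r\ge1$, with the sharp dependence on $L$ and without logarithmic factors. High order, extrapolation and a prescribed number of inner iterations, the ingredients brought together in \cite{WS}, can be combined into an algorithm that is optimal among all methods using gradients and preconditioned proximal steps.

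The results concern accuracy along the flow and complement the convergence theorem of \cite{WS}. Algorithm \ref{alg} is not claimed to decrease the energy. Its constants have not been optimized, and we report no numerical experiments. The lower bounds use a dimension that grows with $N$. The smoothness assumption excludes jumps of the velocity, which can occur when the active set of an $\ell_1$ term changes. The optimal complexity for trajectories with finitely many such jumps at unknown times is not settled here.

\end{document}
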